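# A Short Proof of Input-to-State Stability for the Cascade Extended State Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascade extended state observer (ESO) of Łakomy and Madonski estimates the state and the total disturbance of a plant from a noisy output. Its main theoretical guarantee is that the observation error is input-to-state stable with respect to the noise and the derivative of the total disturbance. Earlier proofs use error equations in which each level is coupled to all lower levels and to both perturbations. In this work, that coupling is removed. A single subtraction shows that the error of each level above the first is the output of a stable linear filter whose only input is the error of the preceding level. For bounded noise and a bounded disturbance derivative, the error bounds then follow from variation of constants, for every plant order and every number of levels. They imply the original bounds, including their constants.

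**Keywords:** extended state observer, cascade observer, input-to-state stability, measurement noise, ADRC

## 1. Introduction

Active disturbance rejection control (ADRC [1]) collects the unknown part of a plant into one signal, the *total disturbance*, and cancels it with an estimate supplied by an extended state observer (ESO). A linear ESO is usually tuned by a single bandwidth [2]. Raising the bandwidth reduces the error caused by the disturbance, but amplifies sensor noise [3]. To ease this conflict, Łakomy and Madonski [4] connected several ESOs of increasing bandwidth, only the first of which reads the sensor. Their main theoretical result is that the observation error of every level is input-to-state stable (ISS), with an ultimate bound that is linear in the bounds on the noise and on the disturbance derivative.

For a single ESO, error bounds have been obtained by variation of constants [5] and by Lyapunov functions [6]. For the cascade, the proof in [4] applies a Lyapunov function and an ISS theorem at each level. The simplest earlier proof known to us is that of Łakomy et al. [7], written for second-order plants. It stacks all errors into a block triangular system and uses one Lyapunov function. A related pair of nested observers is analyzed in [8] through a bound on the derivative of the residual disturbance. The cascade is also studied in [9], whose full text we could not consult.

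The proofs in [4] and [7] share one complication. The disturbance estimate is a sum over levels, so differentiating the observation error brings in every lower level, the noise, and the disturbance derivative. Both papers omit the algebra that leads to the resulting equation, and then have to estimate its coupling terms or absorb them into a larger matrix.

The contribution of this work is a proof in which that sum is never differentiated. Each level is compared with the plant state padded by a zero. This turns the error system into a series connection of stable filters, and bounding it amounts to multiplying their gains. The resulting recursion has one term, where that of [4] has $i+1$ terms at level $i$.

Some ingredients are borrowed. The view that each level estimates the residual left by its predecessors is the design idea of [4]. The single-level estimate follows the method of [5]. Shifting a state to avoid differentiating an input is familiar from reduced-order observers [10].

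*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The plant order is $n\ge1$. The matrix $A\in\mathbb R^{(n+1)\times(n+1)}$ has ones on the superdiagonal and zeros elsewhere. The first and last unit vectors of $\mathbb R^{n+1}$ are $c$ and $b$, and $a\triangleq Ab$ is the $n$-th. Note that $c^\top b=0$ and $Ac=0$. Equation and remark numbers of [4] and [7] refer to their arXiv versions.

## 2. Preliminaries: standard ESO

Consider the plant of [4],

$$
x_1^{(n)}=f(x,t)+g(x,t)u+d^*(t),\qquad y=x_1+w,
$$

with state $x=[x_1\ \dot x_1\ \dots\ x_1^{(n-1)}]^\top$, control $u$, external disturbance $d^*$, and measurement noise $w$. Given a constant estimate $\hat g$ of $g$, the total disturbance is $d\triangleq f+d^*+(g-\hat g)u$. The extended state $z\triangleq[x^\top\ d]^\top$ obeys

$$
\dot z=Az+a\hat gu+b\dot d,\qquad y=c^\top z+w. \tag{1}
$$

**Assumption 1.** The plant trajectory exists for all $t\ge0$. Along it, $d$ is continuously differentiable, $w$ is measurable, and $|\dot d|\le r_{\dot d}$, $|w|\le r_w$ for some $r_{\dot d},r_w\ge0$.

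**Remark 1.** These bounds are Remark 3 and Assumption 2 of [4], and they are all that the analysis there uses from its Assumptions 1–5. The bound on $\dot d$ follows from the chain rule if $x,u,\dot u,d^*,\dot d^*$ are bounded and $f,g$ and their first partial derivatives are bounded on the state domain, uniformly in time.

The standard ESO, which is also the first level of the cascade, is

$$
\dot\xi_1=A\xi_1+a\hat gu+l_1(y-c^\top\xi_1). \tag{2}
$$

As in [4], a level with bandwidth $\omega_i>0$ has the gain

$$
l_i\triangleq[\kappa_1\omega_i\ \dots\ \kappa_{n+1}\omega_i^{n+1}]^\top,\qquad \kappa_j\triangleq\binom{n+1}{j}.
$$

With $\kappa\triangleq[\kappa_1\ \dots\ \kappa_{n+1}]^\top$, the matrix $H\triangleq A-\kappa c^\top$ has characteristic polynomial $(s+1)^{n+1}$. Hence there is a constant $m$, depending only on $n$, such that

$$
\|e^{H\tau}\|\le me^{-3\tau/4}\qquad(\tau\ge0). \tag{3}
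$$

In particular, $N(v)\triangleq\int_0^\infty\|e^{H\tau}v\|\,d\tau$ is finite for every vector $v$.

Errors are measured in the usual high-gain scale $S_i\triangleq\operatorname{diag}\{\omega_i^n,\dots,\omega_i,1\}$, which satisfies

$$
S_iA=\omega_iAS_i,\qquad S_il_i=\omega_i^{n+1}\kappa,\qquad S_ib=b,\qquad S_ic=\omega_i^nc. \tag{4}
$$

The only analytical tool needed is variation of constants: if $\dot\eta=\omega(H\eta+v)$, then

$$
\eta(t)=e^{\omega Ht}\eta(0)+\int_0^{\omega t}e^{H\tau}\,v(t-\tau/\omega)\,d\tau. \tag{5}
$$

Let $\tilde\xi_1\triangleq z-\xi_1$ and $\zeta_1\triangleq S_1\tilde\xi_1$. Subtracting (2) from (1) and using (4) gives

$$
\dot\zeta_1=\omega_1\big(H\zeta_1+b\,\dot d/\omega_1-\kappa\,\omega_1^nw\big). \tag{6}
$$

By (3) and (5),

$$
\|\zeta_1(t)\|\le m\|\zeta_1(0)\|e^{-\omega_1t/2}+R,\qquad
R\triangleq\frac{N(b)}{\omega_1}\,r_{\dot d}+N(\kappa)\,\omega_1^n\,r_w. \tag{7}
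$$

## 3. Main result: cascade ESO

### 3.1. Concept

The $p$-level cascade of [4] adds to (2) the levels $i\in\{2,\dots,p\}$,

$$
\dot\xi_i=A\xi_i+a(\hat gu+\hat d_{i-1})+l_ic^\top(\xi_{i-1}-\xi_i), \tag{8}
$$

where $\omega_i=\alpha\omega_{i-1}$ with $\alpha>1$, and $\hat d_i\triangleq b^\top(\xi_1+\dots+\xi_i)$ with $\hat d_0\triangleq0$. The observation error of level $i$ and its scaled version are

$$
\tilde\xi_i\triangleq z-\xi_i-b\hat d_{i-1},\qquad \zeta_i\triangleq S_i\tilde\xi_i.
$$

Level $i$ receives two signals from below: $\hat d_{i-1}$ in place of $d$, and $c^\top\xi_{i-1}$ in place of $x_1$. The errors in these two signals are exactly the last and first entries of the preceding observation error:

$$
d-\hat d_{i-1}=b^\top\tilde\xi_{i-1},\qquad x_1-c^\top\xi_{i-1}=c^\top\tilde\xi_{i-1}. \tag{9}
$$

To use this, pad the plant state with a zero. By (1), the vector $\bar x\triangleq[x^\top\ 0]^\top=z-bd$ satisfies

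$$
\dot{\bar x}=A\bar x+a(\hat gu+d),
$$

which has the same form as (8). Put $\theta_i\triangleq\bar x-\xi_i$. By (9), we have $c^\top(\xi_{i-1}-\xi_i)=c^\top\theta_i-c^\top\tilde\xi_{i-1}$, so subtracting (8) gives

$$
\boxed{\;\dot\theta_i=(A-l_ic^\top)\theta_i+(ab^\top+l_ic^\top)\tilde\xi_{i-1},\qquad
\tilde\xi_i=\theta_i+bb^\top\tilde\xi_{i-1}.\;} \tag{10}
$$

The second equation is $\tilde\xi_i=\theta_i+b(d-\hat d_{i-1})$ combined with (9). Thus $\tilde\xi_i$ is the output of a stable linear filter whose only input is $\tilde\xi_{i-1}$.

### 3.2. General bound

It remains to multiply the gains of these filters. By (4), the vector $\eta_i\triangleq S_i\theta_i$ turns (10) into

$$
\dot\eta_i=\omega_i(H\eta_i+B\zeta_{i-1}),\qquad \zeta_i=\eta_i+bb^\top\zeta_{i-1}, \tag{11}
$$

where $B\triangleq ab^\top+\alpha^n\kappa c^\top$ is the same at every level. Define

$$
G\triangleq1+N(a)+\alpha^nN(\kappa).
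$$

The triangle inequality and (3) give, respectively,

$$
\int_0^\infty\|e^{H\tau}B\|\,d\tau\le G-1,\qquad
\int_0^\infty\|e^{H\tau}B\|\,e^{\tau/2}\,d\tau\le4m\|B\|.
$$

Suppose that $\|\zeta_{i-1}(t)\|\le Ce^{-\omega_1t/2}+L$ for all $t\ge0$, with $C,L\ge0$. Since $\omega_i\ge\omega_1$,

$$
\|\zeta_{i-1}(t-\tau/\omega_i)\|\le Ce^{-\omega_1t/2}e^{\tau/2}+L\qquad(0\le\tau\le\omega_it).
$$

Applying (5) to (11), we obtain

$$
\|\zeta_i(t)\|\le\big[m\|\eta_i(0)\|+(1+4m\|B\|)C\big]e^{-\omega_1t/2}+GL. \tag{12}
$$

Let $\rho\triangleq\max_{j\le p}\|\zeta_j(0)\|$, so that $\|\eta_i(0)\|\le2\rho$. Starting from (7) and applying (12) at each level yields (13) below, with $M_1=m$ and $M_i=2m+(1+4m\|B\|)M_{i-1}$.

Next, write $Z_i\triangleq\limsup_{t\to\infty}\|\zeta_i(t)\|$ and take any $L>Z_{i-1}$. System (11) is time-invariant, so the time origin can be moved to an instant after which $\|\zeta_{i-1}\|\le L$. Then (12) with $C=0$ gives $Z_i\le GL$. Letting $L\downarrow Z_{i-1}$ completes the proof of the following result.

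**Theorem 1.** *Let $n,p\ge1$, $\omega_1>0$ and $\alpha>1$, and let Assumption 1 hold. For all initial states of the observer (2), (8), all $i\in\{1,\dots,p\}$ and all $t\ge0$,*

$$
\|\zeta_i(t)\|\le M_i\,\rho\,e^{-\omega_1t/2}
+G^{\,i-1}\left(\frac{N(b)}{\omega_1}\,r_{\dot d}+N(\kappa)\,\omega_1^n\,r_w\right). \tag{13}
$$

*Moreover, for $i\ge2$,*

$$
\limsup_{t\to\infty}\|\zeta_i(t)\|\le G\,\limsup_{t\to\infty}\|\zeta_{i-1}(t)\|. \tag{14}
$$

*The constants $N(b)$, $N(\kappa)$, $G$ and $M_i$ depend only on $n$, $\alpha$ and $i$.*

Theorem 1 contains each conclusion of [4, Sect. 3]:

1. With $r_{\dot d}=\sup|\dot d|$ and $r_w=\sup|w|$, inequality (13) is the defining estimate of ISS for $(\zeta_1,\dots,\zeta_p)$, with an exponential transient and linear gains.
2. The original errors are ISS as well, because $\|\tilde\xi_i\|\le\max\{1,\omega_i^{-n}\}\|\zeta_i\|$ and $\|\zeta_i\|\le\max\{1,\omega_i^{n}\}\|\tilde\xi_i\|$.
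3. The ultimate bound is $Z_i\le c_1r_{\dot d}+c_2r_w$, with $c_1=G^{i-1}N(b)/\omega_1$ and $c_2=G^{i-1}N(\kappa)\omega_1^n$.
4. If $w\equiv0$, this bound tends to zero as $\omega_1\to\infty$ with $\alpha$ and $r_{\dot d}$ fixed. If also $\dot d\equiv0$, the errors converge to zero for every $\omega_1>0$.

The explicit inequalities (11), (22) and (30) of [4] follow too. This needs only a comparison of constants, which is given in Appendix A.

**Remark 2.** For comparison, differentiating $\tilde\xi_i$ directly gives

$$
\begin{aligned}
\dot{\tilde\xi}_i={}&(A-l_ic^\top)\tilde\xi_i+(l_i-bb^\top l_{i-1})c^\top\tilde\xi_{i-1}\\
&-bb^\top\sum_{j=1}^{i-2}(l_j-l_{j+1})c^\top\tilde\xi_j-bb^\top l_1w+b\dot d.
\end{aligned}
$$

This is the starting point of [7, Eq. (13)]. Its counterpart [4, Eq. (26)] lacks the terms with $l_{j+1}$, which appear for $i\ge3$. The proof above uses neither equation.

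## 4. Analytical example

A constant sensor bias gives a check that can be done by hand. Let $\dot d\equiv0$ and let $w\ne0$ be constant. Since $Hc=-\kappa$, $Bc=\alpha^n\kappa$ and $b^\top c=0$, the constant vectors $\zeta_i=-\omega_i^nw\,c$, with $\eta_i=\zeta_i$, solve (6) and (11). By linearity and the unperturbed case of (13), every solution converges to this one. Hence

$$
Z_i=\alpha^{n(i-1)}\omega_1^n|w|.
$$

The power of $\alpha$ in $G$ and the power of $\omega_1$ in the noise term of (13) therefore cannot be lowered.

## 5. Conclusions

The error system of the cascade ESO is a series connection of stable filters. The noise and the disturbance derivative enter only the first one, and each further level multiplies the ultimate bound of the scaled error by at most $G$. This proves the stability result of [4] without the coupled error equations, a stacked system, or a Lyapunov characterization of ISS. As in [4], the result concerns the observer under bounded perturbations. It does not establish closed-loop stability or quantify the attenuation of high-frequency noise.

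## Appendix A. Comparison with the original constants

This appendix is not used in the proof of Theorem 1. The bounds of [4] are written in terms of the solution $P\succ0$ of

$$
H^\top P+PH=-I. \tag{A.1}
$$

Let $\lambda\triangleq\|P\|$, let $\mu$ be the least eigenvalue of $P$, and put $\gamma\triangleq\sqrt{\lambda/\mu}$. Write $k\triangleq\max_j\kappa_j$, so that $k\ge n+1\ge2$.

*The vectors $a$ and $b$.* For $v\ne0$, put $\chi(\tau)=e^{H\tau}v$ and $V=\chi^\top P\chi$. By (A.1),

$$
-\frac{d}{d\tau}\sqrt V=\frac{\|\chi\|^2}{2\sqrt V}\ge\frac{\|\chi\|}{2\sqrt\lambda}.
$$

Integration gives $N(v)\le2\sqrt{\lambda\,v^\top Pv}$. In particular, $N(a)\le2\lambda$ and $N(b)\le2\lambda$.

*The spectrum of $P$.* Since $Hb=a$, equation (A.1) gives $2a^\top Pb=-1$. The quadratic form of $P$ therefore takes values differing by $1$ at the unit vectors $(a\pm b)/\sqrt2$, so $\lambda\ge\mu+1$. At a real unit eigenvector of $H$, whose eigenvalue is $-1$, the form equals $1/2$, so $\mu\le1/2$. Hence $\lambda\ge1$ and $\gamma\ge\sqrt3$.

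*The vector $\kappa$.* Since $Hc=-\kappa$, equation (A.1) gives $\kappa^\top Pc=1/2$. Multiplying (A.1) on the right by $c$ then gives

$$
P\kappa=\tfrac12c+A^\top Pc.
$$

The two terms are orthogonal because $Ac=0$, so $\|P\kappa\|^2\le\frac14+\lambda^2\le\frac54\lambda^2$. Also, $\|\kappa\|^2\le(n+1)k^2\le k^4/2$. Thus $\kappa^\top P\kappa\le\sqrt{5/8}\,k^2\lambda\le0.81\,k^2\lambda$, and $N(\kappa)\le1.8\,k\lambda$.

Together, these estimates give

$$
G\le3\lambda+1.8\,k\lambda\alpha^n\le3.3\,k\lambda\alpha^n\le2\gamma k\lambda\alpha^n.
$$

By Theorem 1,

$$
Z_1\le2\lambda\left(\frac{r_{\dot d}}{\omega_1}+k\,\omega_1^nr_w\right),\qquad
Z_i\le2\gamma k\lambda\alpha^nZ_{i-1}\quad(i\ge2). \tag{A.2}
$$

The bounds of [4] also involve divisions by constants $\nu_i\in(0,1)$, which only enlarge them. The first inequality in (A.2) therefore implies [4, Eq. (11)]. The second implies [4, Eq. (30)] and the first inequality of [4, Eq. (22)], even when only the first term on their right-hand sides is kept. Finally, combining the two parts of (A.2) gives

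$$
Z_2\le4\gamma k\lambda^2\alpha^n\left(\frac{r_{\dot d}}{\omega_1}+k\,\omega_1^nr_w\right),
$$

which implies the second inequality of [4, Eq. (22)].
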